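# Where the Triangular Algorithm for Split Feasibility Problems Can Fail to Converge Weakly

Claude

*Autonomous unpublished manuscript*

Deng's algorithm for split feasibility problems in Hilbert spaces applies countably many mappings in the order 1; 1, 2; 1, 2, 3; …. For consistent problems with nonexpansive mappings, we show that the first points of these sweeps converge weakly to a solution, but that the whole sequence need not. When the relaxation parameters may vary, a series test determines exactly the index sets along which the iterates can avoid a weak neighborhood of that solution. In particular, the midpoints of a set $M$ of sweeps can do so if and only if $\sum_{m\in M}1/m<\infty$. For a constant parameter, the condition $\sum_{m\in M}m^{-s}<\infty$ is sufficient when $s<2/3$ and insufficient when $s>2/3$.

## 1. Introduction

The split feasibility problem goes back to Censor and Elfving [1]. It models inverse problems in which both an unknown and its linear image are constrained.

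Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Given mappings $S_i:H_1\to H_1$ and $T_i:H_2\to H_2$, one seeks a point of

$$\Gamma=\{x\in H_1: S_ix=x,\ T_iAx=Ax\ \text{ for all } i\ge1\}.\tag{1}$$

Deng [2] treats this problem in sweeps, the $m$th of which uses the indices $1,\dots,m$. The wait between two uses of a mapping therefore tends to infinity. We ask at which steps the iterate can be trusted to approximate a solution weakly. Assuming $\Gamma\ne\emptyset$ and the parameter conditions of Section 2, we obtain three answers.

1. Weak convergence holds after a set $M$ of sweeps with $\sum_{m\in M}1/m<\infty$ is discarded. This is true even for asymptotically strict pseudocontractions (Theorem 5).
2. For nonexpansive mappings and variable parameters, the possible exceptional index sets are characterized by their distances from the ends of the sweeps (Theorem 8).
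3. A constant parameter still allows divergence, but on fewer sets. For sweep midpoints the critical summability exponent drops from $1$ to $2/3$ (Theorem 11).

In particular, the weak convergence asserted in [2, Theorem 10] fails in general.

## 2. Preliminaries

**Definition 1.** A self-mapping $S$ of a Hilbert space is a $(\beta,\{k_n\})$-*asymptotically strict pseudocontraction* if $0\le\beta<1$, $1\le k_n\to1$, and, for all $x,y,n$,

$$\|S^nx-S^ny\|^2\le k_n\|x-y\|^2+\beta\|(I-S^n)x-(I-S^n)y\|^2.$$

Write $n=m_n(m_n-1)/2+i_n$ with $1\le i_n\le m_n$. We call $m_n$ the *sweep* and $i_n$ the *position* of step $n$. Building on Moudafi [3], Deng [2] considers

$$u_n=x_n+\gamma A^*(T_{i_n}^{p_n}-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nS_{i_n}^{p_n}u_n\tag{2}$$

in two settings.

**(N)** All $S_i,T_i$ are nonexpansive and $p_n=1$. Here we put $\beta=\mu=0$.

**(P)** We have $p_n=m_n$. The mappings $S_i$ and $T_i$ are respectively $(\beta,\{k_n^{(i)}\})$- and $(\mu,\{k_n^{(i)}\})$-asymptotically strict pseudocontractions. All their powers have a common Lipschitz constant $L_0$, and $\sum_{i,n}(k_n^{(i)}-1)<\infty$.

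Throughout, $\Gamma\ne\emptyset$, $\gamma>0$, $\gamma\|A\|^2<1-\mu$, and the $\alpha_n$ lie in a compact subinterval of $(0,1-\beta)$. A choice of these data and of $x_1$ is called a *run*.

Convergence theorems for countable families usually require each index to recur with bounded gaps, following Browder [4]; see [5, 6] for recent work on infinite families. The triangular order does not have this property. The proof of [2, Theorem 10] needs $\|u_n-S_iu_n\|\to0$, but its formulas (56)–(57) give this only along the steps with $i_n=i$.

The closest earlier results concern quasi-cyclic orders and are due to Tseng [7] and Combettes [8]. They single out a weak cluster point that is a solution. Theorem 5 adapts the Cauchy–Schwarz argument used for such orders. Our main contributions are Theorems 8 and 11, which address the remaining iterates.

We borrow two devices from counterexamples to *strong* convergence: prescribing an orbit and then extending the mapping [9, 10], and turning slowly through an orthonormal sequence [11, 12]. The use of almost monotone inner products in Theorem 11(II) is in the spirit of nonlinear ergodic theory [13].

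**Lemma 2** (see [2, (25)–(30)]). *In either setting, $\lim_n\|x_n-q\|$ exists for every $q\in\Gamma$, and*

$$\sum_n\Big(\|u_n-S_{i_n}^{p_n}u_n\|^2+\|(T_{i_n}^{p_n}-I)Ax_n\|^2\Big)<\infty.\tag{3}$$

Here (3) is obtained by summing [2, (30)]. That estimate does not involve the gap just mentioned, and its derivation applies to (N) with exponent one.

**Lemma 3** (see [14]). *If $S$ is an asymptotically strict pseudocontraction, $v_n\rightharpoonup v$ and $\|v_n-Sv_n\|\to0$, then $Sv=v$.*

**Lemma 4.** *Let $0<\alpha<1$, and let $\omega_m:[0,1/\alpha]\to H$ be $C^2$ curves in a Hilbert space. Suppose that each $\|\omega_m(t)\|$ is constant and each $\langle\omega_m(t),\omega_{m'}(t)\rangle$ is nondecreasing. Then there is a nonexpansive $S:H\to H$ with $S0=0$ and, for all $m$,*

$$\|(1-\alpha)\omega_m(0)+\alpha S\omega_m(0)-\omega_m(1)\|\le\alpha^{-1}\sup_t\|\omega_m''(t)\|.\tag{4}$$

*Proof.* The assignments $0\mapsto0$ and $\omega_m(0)\mapsto\omega_m(1/\alpha)$ do not increase distances. By the Kirszbraun–Valentine theorem [15], they extend to a nonexpansive mapping of $H$. Taylor's formula gives (4). □

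## 3. Main Results

Put

$$x_{m,i}=x_{m(m-1)/2+i+1}\ \ (0\le i\le m),\qquad y_m=x_{m,0},\qquad \mathcal E_m=\sum_{i=1}^m\|x_{m,i}-x_{m,i-1}\|^2.$$

Thus $x_{m,m}=y_{m+1}$. By (2), (3) and the Cauchy–Schwarz inequality,

$$\sum_m\mathcal E_m<\infty,\qquad \|x_{m,i}-x_{m,j}\|^2\le|i-j|\,\mathcal E_m.\tag{5}$$

**Theorem 5.** *Every run in setting (N) or (P) has exactly one weak cluster point $x^*$ in $\Gamma$. There is a set $M$ with $\sum_{m\in M}1/m<\infty$ such that $x_n\rightharpoonup x^*$ as $n\to\infty$ with $m_n\notin M$. In setting (N), the whole sequence $\{y_m\}$ also converges weakly to $x^*$.*

*Proof.* If $q,q'\in\Gamma$ are weak cluster points, then $\langle x_n,q-q'\rangle$ converges by Lemma 2. Hence $q=q'$.

Choose $0<\lambda_m\to\infty$ with $\sum\lambda_m\mathcal E_m<\infty$, and let $M=\{m:m\mathcal E_m>1/\lambda_m\}$. Then $\sum_{m\in M}1/m\le\sum\lambda_m\mathcal E_m<\infty$. By (5), the diameter of sweep $m$ tends to zero for $m\notin M$.

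Fix $i$. Since $x_{m,i-1}-y_m\to0$, (3) gives

$$y_m-S_i^py_m\to0,\qquad Ay_m-T_i^pAy_m\to0,$$

where $p=1$ in (N) and $p=m$ in (P). In (N), Lemma 3 puts every weak cluster point of the bounded sequence $\{y_m\}$ in $\Gamma$, and all assertions follow.

In (P), let $m\to\infty$ outside $M$. Then $y_{m+1}-y_m\to0$, so $y_m-S_i^{m+1}y_m\to0$ as well. Consequently,

$$\|y_m-S_iy_m\|\le\|y_m-S_i^{m+1}y_m\|+L_0\|S_i^my_m-y_m\|\to0.$$

The same holds for $T_i$ and $Ay_m$. Lemma 3 again completes the proof. □

From now on we work in setting (N).

**Definition 6.** A set $E\subset\mathbb N$ is a *divergence set* of a run if some weak neighborhood of $x^*$ contains $x_n$ for only finitely many $n\in E$. We write

$$D_m(E)=\min\{\min(i_n,\ m+1-i_n):n\in E,\ m_n=m\},$$

with $D_m(E)=\infty$ if $E$ misses sweep $m$.

A run with an infinite divergence set does not converge weakly. All runs constructed below have $H_1=H_2=\ell^2$, $A=T_i=I$ and $S_i0=0$. If finitely many such runs share the same $\{\alpha_n\}$, their direct sum has the union of their divergence sets as a divergence set.

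For any sequence $\{X_n\}$, define the *defect* at step $n$ to be

$$\|X_{n+1}-(1-\alpha_n)X_n-\alpha_nS_{i_n}X_n\|.$$

**Lemma 7.** *Let $A=T_i=I$, and let the $S_i$ be nonexpansive and fix $0$. Suppose that the defects of $\{X_n\}$ have sum at most $1/20$. Suppose also that, for a unit vector $e$, we have $\langle X_n,e\rangle=0$ when $i_n=1$ and $\langle X_n,e\rangle\ge1/5$ when $n\in E$. Then $E$ is a divergence set of the run with $x_1=X_1$.*

*Proof.* Each step is nonexpansive, so $\|x_n-X_n\|\le1/20$. Since $y_m\rightharpoonup x^*$, we get $|\langle x^*,e\rangle|\le1/20$. Hence $\langle x_n-x^*,e\rangle\ge1/10$ on $E$. □

**Theorem 8.** *A set $E\subset\mathbb N$ is a divergence set of some run in setting (N) if and only if*

$$\sum_{m=1}^\infty\frac1{D_m(E)}<\infty.\tag{6}$$

*If (6) holds and $0<a<b<1$, the run can be chosen in $\ell^2$ with $A=T_i=I$ and all $\alpha_n\in[a,b]$.*

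*Proof.* Write $D_m=D_m(E)$.

*Necessity.* The neighborhood in Definition 6 contains a set

$$\{x:|\langle x-x^*,e_j\rangle|<2c,\ 1\le j\le r\},\qquad\|e_j\|=1,\ c>0.\tag{7}$$

For large $m$, both $y_m$ and $y_{m+1}$ satisfy these inequalities with $c$ in place of $2c$. If $E$ meets sweep $m$, some iterate is therefore at distance at least $c$ from both points and at most $D_m$ steps from one of them. By (5), $c^2/D_m\le\mathcal E_m$, which gives (6).

*Sufficiency.* We use pairs of opposite rotations, which cancel unless their parameters differ. Between excursions toward a fixed vector $e$, the sequence retreats to coordinates on which all rotations are very slow. Implied constants depend only on $a$ and $b$.

*Step 1: Reduction.* If $n\in E$, then $x_n=x_{m,j}$ with $D_m-1\le j\le m-D_m$. Split $E$ into seven parts. The *early part* consists of the indices with $j\le m/8$. For the other indices define $l$ by $2^{l+4}<m\le2^{l+5}$, and form six *late parts* according to $l$ modulo $6$.

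Divide the positions into consecutive *packets* of length $128$. Give each part its own eleven consecutive positions in every packet. We construct one run for each part, with $S_i=I$ and $\alpha_n$ arbitrary at all other positions. The seven runs can then share their parameters, and we take their direct sum.

Fix a part, which we may assume infinite, and call a sweep *marked* if it meets this part. After deleting finitely many indices, the sum of $1/D_m$ over marked sweeps is as small as we wish. In particular, all these $D_m$ are large.

*Step 2: The linear mappings.* Take an orthonormal basis consisting of $e$ and vectors $z_k,t_k^0,t_k^1,w_k$ for $k\ge13$. Put $\delta=b-a$ and $K=2^{14}/\delta$. For orthonormal $v,v'$, the *link $(v,v')$ of scale $k$* is the skew operator

$$v\mapsto K2^{-k}v',\qquad v'\mapsto-K2^{-k}v,$$

equal to zero on $\{v,v'\}^\perp$.

Let $G_1,G_2$ be the sums of the links $(z_k,z_{k+1})$ of scale $k$ over even and odd $k$, respectively. Let $G_3,G_4$ be the sums of the links $(z_k,t_k^0)$ and $(z_k,t_k^1)$ of scale $k$, respectively. The planes within each sum are orthogonal.

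A fifth operator $G_5$ depends on the packet. Put $W_k=(2^k,2^{k+1}]$.

- For the early part, $G_5$ is the link $(z_k,e)$ of scale $k$ on packets in $W_k$.
- For a late part and each $l$ in its residue class, $G_5$ is the link $(z_l,w_l)$ on $W_{l-1}$ and the link $(z_l,(e+w_l)/\sqrt2)$ on $W_l$. Both have scale $l$.

Elsewhere $G_5=0$. At the first ten allotted positions of each packet place

$$\exp(G_1),\ \exp(-G_1),\ \dots,\ \exp(G_5),\ \exp(-G_5).$$

In the first packet use $G_j/\delta$ in place of $G_j$. The eleventh mapping is the identity unless it is defined in Step 4.

When $S_{i_n}=\exp G$, we set $X_{n+1}=\exp(\alpha_nG)X_n$. By Taylor's formula, the defect is at most

$$\|G^2X_n\|.\tag{8}$$

A pair of steps with parameters $\alpha,\alpha'$ then acts as $\exp((\alpha-\alpha')G)$. By default both parameters equal $a$, and the pair cancels.

Call a packet of a sweep *usable* if it is complete and is not the first. Using one pair in each of $2^{k-13}$ usable packets, we can turn the plane of a link of scale $k$ through any angle in $[-\pi/2,\pi/2]$. Any $N$ consecutive steps meet $O(\sqrt N)$ sweeps. For large $N$ they therefore contain at least $N/256$ usable packets.

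Incomplete pairs are handled as follows. During the first $128$ sweeps we keep $X_n$ constant. If a later sweep ends halfway through a pair for $G_j$ with $j\le4$, we undo the factor $\exp(aG_j)$ in the first packet of the next sweep, using the parameters $a$ and $a+a\delta$. If it ends halfway through a pair for $G_5$, we set $X_{n+1}=X_n$ at that step, with defect at most $\|G_5X_n\|$.

*Step 3: The itinerary.* Call the component of $X_n$ in the span of the $z_k,t_k^0,t_k^1$ the *token*. We say that it is at a basis vector when it is a positive multiple of that vector.

For the early part, each marked sweep $m$ has one task. Choose $k,k'$ with $D_m/8<2^k\le D_m/4$ and $m/8\le2^{k'}<m/4$. Turn $z_k$ into $e$ during $W_k$, wait, and turn $e$ into $z_{k'}$ during $W_{k'}$. Note that $2^{k+1}\le D_m-1\le2^{k'}$.

For a late part, each marked sweep $m$ has three tasks. Choose $k$ with $D_m/16<2^k\le D_m/8$. Choose three consecutive dyadic intervals $J^-,J,J^+$ of length $2^k$ inside $(m-D_m/2,m]$. If $J=(j2^k,(j+1)2^k]$, put $t_J=t_k^{\,j\bmod2}$.

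**(a)** During $W_l$, turn $z_l$ into $\frac14e+\frac14w_l+\sqrt{7/8}\,z_l$.

**(b)** During $J^-$, turn the token from $z_k$ to $t_J$. During $J$, move along

$$Y(f)=fe+(\tfrac12-f)w_l+\sqrt{1-f^2-(\tfrac12-f)^2}\;t_J\tag{9}$$

from $f=1/4$ to $f=0$. Do this in equal decrements $\kappa=2^{5-k}$, one at the eleventh allotted position of each packet. During $J^+$, turn the token back to $z_k$.

**(c)** During $W_{l-1}$ in sweep $m+1$, turn $\frac12w_l+\frac{\sqrt3}2z_l$ into $z_l$.

Suppose one task leaves the token at $z_k$ and the next needs it at $z_{k'}$. If (c) is followed by (a) in the same sweep, no travel is needed. Otherwise the tasks are separated by

$$N\ge\tfrac18\max(2^k,2^{k'})$$

steps. The tightest case is (b) followed by (c), where $N\ge2^{l-1}$ and $2^k\le m/8\le2^{l+2}$.

Choose $d$ with $8N<2^d\le16N$. Move the token through $z_k,z_{k+1},\dots,z_d$, wait there, and return through $z_{d-1},\dots,z_{k'}$ in the last available usable packets. The travel takes fewer than $2^{d-12}\le N/256$ usable packets, so it fits. Before the first task use the same rule, starting from $X_1=z_d$.

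The $e$-coordinate is now zero at the start of every sweep. At every index of the chosen part it is at least $1/5$. Indeed, it equals $1/4$ for a late part, and it is close to $1$ for the early part, even in the middle of a pair.

*Step 4: The nonlinear mappings.* Let $i$ be a position at which some sweep makes a move in (9). Then $2^{l+3}<i\le2^{l+5}$, which determines $l$ within its residue class. Use the parameter $a$ at this position. For every sweep $m\ge i$, let $\omega_m(t)=Y(f-\kappa t)$ if it moves there. Otherwise let $\omega_m$ be constantly equal to its current point, and put $\kappa=0$.

Let $f,g$ be the coordinates of such a curve along $e,w_l$. Then $g\ge f$. For marked sweeps with this value of $l$, we have $g=1/2-f$ and $f\le1/4$. For all other sweeps both coordinates vanish, since $W_{l-1}$ precedes $i$ and $W_{l+6}$ follows it.

Two sweeps moving in the same interval $J$ have identical curves. No other sweep has a component along $t_J$ at position $i$, because adjacent dyadic intervals have different parities. Thus, for two distinct curves at least one of which moves, the inner product is $ff'+gg'$, where primes refer to the second curve. Its derivative is

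$$\kappa(g'-f')+\kappa'(g-f)\ge0.$$

Lemma 4 supplies a nonexpansive $S_i$ fixing $0$, with defect $O(\kappa^2)$ in each sweep. These defects total $O(2^{-k})$ for each task (b).

*Step 5: The total defect.* Each crossing of a link of scale $j$, and each wait at $z_j$ or $t_j^0$ or $t_j^1$, lasts $O(2^j)$ steps. During it the token is affected only by links of scale $j+O(1)$. By (8), it contributes $O(2^j4^{-j})=O(2^{-j})$.

The incomplete $G_5$ pairs contribute the same order. At the end of sweep $m$, the operator $G_5$ can act only on the token, and only if $m\asymp2^j$. There are $O(1)$ such sweep ends during the crossing or wait, each with defect $O(2^{-j})$. The first $128$ sweeps contribute $O(2^{-d})$. Summing over $j$, a journey from $z_k$ to $z_{k'}$ contributes $O(2^{-k}+2^{-k'})$.

The components along $e$ and $w_l$ enter (8) only through $G_5$. For each marked sweep they contribute $O(\sum_{i>2^k}i^{-2})=O(2^{-k})$ in the early part, and $O(2^{-l})$ in a late part.

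Every scale $j$ used in a task of sweep $m$ satisfies $2^j\ge D_m/32$. The total defect is therefore $O(\sum_{m\text{ marked}}1/D_m)$. By Step 1 we may assume that it is at most $1/20$, and Lemma 7 applies. □

**Corollary 9.** *Let $E$ be infinite. Then $\{x_n\}_{n\in E}$ converges weakly to $x^*$ in every run in setting (N) if and only if $E$ lies within a bounded distance of the triangular numbers.*

*Proof.* If the distance is bounded, use (5) and $y_m\rightharpoonup x^*$. If it is not, an infinite subset of $E$ satisfies (6). □

*Example 10.* The midpoints $x_{m,\lfloor m/2\rfloor}$ of the sweeps $m\in M$ have index set

$$E(M)=\{\lfloor m^2/2\rfloor+1:m\in M\}.$$

Here $D_m\asymp m$ for $m\in M$. So $E(M)$ is a divergence set of some run exactly when $\sum_{m\in M}1/m<\infty$. In particular, the exceptional sets in Theorem 5 cannot be restricted further.

Theorem 8 allows an arbitrarily short interval $[a,b]$. The answer changes when the interval is a point. For $0<\sigma<1$, let $M^\sigma$ be the set of positive integers within distance $m^\sigma$ of some $m\in M$.

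**Theorem 11.**

(I) *Let $0<\alpha<1$, and suppose that $\sum_{m\in M^\sigma}1/m<\infty$ for some $\sigma\in(1/3,1)$. Then $E(M)$ is a divergence set of a run in setting (N) with $\alpha_n\equiv\alpha$. In particular, this holds if $\sum_{m\in M}m^{-s}<\infty$ for some $s<2/3$.*

(II) *There is a set $M$ with $\sum_{m\in M}m^{-s}<\infty$ for every $s>2/3$ such that $E(M)$ is not a divergence set of any run in setting (N) with constant $\alpha_n$.*

*Proof.* (I) The last assertion follows from the first by taking $s>0$ and $\sigma=1-s$.

The intervals $(8L,9L]$ with $L=10^\nu l$ and $8\le l\le79$ cover all large integers. Using direct sums, we may fix $l$ and assume that $M$ lies in the corresponding intervals with $\nu\ge\nu_0$, where $\nu_0$ is large. Call $(L,10L]$ *epoch $\nu$*. Fix $\varepsilon>0$ with $8\varepsilon<3\sigma-1$, and put

$$w=L^\sigma,\qquad q=1-1/w,\qquad B=L^{4\varepsilon}.$$

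Then $B/w\to0$. Constants may depend on $\alpha,\sigma,\varepsilon$.

*Step 1: The sequence.* Take orthonormal vectors $e,z_\nu,\xi_\nu$. For each epoch add an orthogonal copy of complex $L^2(\pi)$, regarded as a real space. Here $\pi$ is the probability measure on $(0,\infty)$ with density proportional to $r^{\varepsilon-1}\exp(-r)$.

The unit vectors $\chi(\tau,\theta)(r)=\exp(\mathrm i(\tau r+\theta))$ have bounded second derivatives in $(\tau,\theta)$. The characteristic function of $\pi$ is $(1-\mathrm ih)^{-\varepsilon}$, so

$$\langle\chi(\tau,\theta),\chi(\tau+h,\theta+\vartheta)\rangle=(1+h^2)^{-\varepsilon/2}\cos(\vartheta+\varepsilon\arctan h).\tag{10}$$

For a sweep $m$ in epoch $\nu$, let $\psi_{m,i}=w^{-2}q^{m-i}$ if $7L<i\le m$, and let $\psi_{m,i}=0$ otherwise. Put $v_j=w^{-1}(1-q^{(j-7L)_+})$, so that $v_m=\sum_i\psi_{m,i}$. Define

$$\tau_{m,i}=\sum_{j<m}v_j+\sum_{j\le i}\psi_{m,j},\qquad \theta_{m,i}=B\Big(\sum_{j\le i}\psi_{m,j}-v_i\Big),\qquad\tau_m=\tau_{m,0}.$$

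Then $\tau_{m,m}=\tau_{m+1}$ and $\theta_{m,0}=\theta_{m,m}=0$. Also $v_m\ge1/(2w)$ for $m\ge7L+w$.

Let $M'=M\cap(8L,9L]$. By mollifying angles, choose a smooth curve $\zeta$ of unit vectors with the following properties.

- Its first two derivatives are bounded by an absolute constant.
- For $\tau\le\tau_{9L}+2$, it lies on the quarter circle from $z_\nu$ to $\xi_\nu$. There it equals $\xi_\nu$ at the points $\tau_m$ with $m\in M'$, and it equals $z_\nu$ at distance at least $2$ from all these points.
- It then runs monotonically along the quarter circle from $z_\nu$ to $z_{\nu+1}$, and it equals $z_{\nu+1}$ for $\tau\ge\tau_{9L}+4$.

Let $R(\varphi)$ rotate $\xi_\nu$ toward $e$ through the angle $\varphi$. Let $\varphi_i$ rise linearly from $0$ to $\pi/2$ on $[L,2L]$, stay constant until $6L$, and fall linearly to $0$ on $[6L,7L]$. Elsewhere let $\varphi_i=0$. Define

$$X_{m,i}=R(\varphi_i)\zeta(\tau_{m,i})+L^{-\varepsilon}\chi(\tau_{m,i},\theta_{m,i}),\qquad X_n=X_{m_n,i_n-1}.\tag{11}$$

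Within an epoch, $X_{m,m}=X_{m+1,0}$. Between epochs these points differ by at most $2L^{-\varepsilon}$. Before the first epoch, keep $X_n$ equal to its first value in that epoch, and take $S_i=I$ at the positions preceding it.

The $e$-coordinate is $0$ at the start of every sweep and $1$ on $E(M)$.

*Step 2: The mappings.* Fix a position $i$ in epoch $\nu$. For each $m\ge i$, define $\omega_m(t)$ on $[0,1/\alpha]$ by moving the parameters $(\varphi,\tau,\theta)$ in (11) affinely, from their values at $(m,i-1)$ when $t=0$ to those at $(m,i)$ when $t=1$. These curves have constant norms. We check that their inner products are nondecreasing.

A curve from a later epoch is constant. Its projection onto the span of the vectors used in epoch $\nu$ is a nonnegative multiple of $z_{\nu+1}$. Since $\langle\zeta(\tau),z_{\nu+1}\rangle$ is nondecreasing, all pairs involving such a curve satisfy the condition.

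Now let $m<m'$ both lie in epoch $\nu$. If $i\le7L$, the two curves undergo the same rotation. If $i>7L$, put

$$h_0=\sum_{m\le j<m'}v_j,\qquad \rho(t)=(1-q^{m'-m})\Big(\sum_{j<i}\psi_{m,j}+t\psi_{m,i}\Big).$$

The differences of their parameters $\tau$ and $\theta$ are $h=h_0-\rho$ and $\vartheta=-B\rho$. Since $v_j$ is nondecreasing and at most $1/w$,

$$\rho\le\frac{\min(h_0,1)}{\alpha w},\qquad h_0\le\frac{m'-m}w.$$

For large $L$, it follows that

$$h_0/2\le h\le L,\qquad B\rho\le\frac\varepsilon2\arctan h,\qquad \dot\rho=\psi_{m,i}-\psi_{m',i}\ge\tfrac12\psi_{m,i}\min(h,1).\tag{12}$$

The angle in (10) thus lies between $\frac\varepsilon2\arctan h$ and $\pi/2$. It decreases at rate at least $B\dot\rho$, and $h$ decreases too. Hence the inner product of the $\chi$-components in (11) has derivative at least

$$cL^{-3\varepsilon}B\dot\rho\min(h,1)=cL^\varepsilon\dot\rho\min(h,1),\tag{13}$$

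with $c>0$. The derivative of the inner product of the $\zeta$-components is

$$-\big\langle\zeta(\tau)-\zeta(\tau+h),\ \psi_{m,i}\zeta'(\tau)-\psi_{m',i}\zeta'(\tau+h)\big\rangle.$$

By (12), its modulus is $O(\dot\rho\min(h,1))$. For large $L$, (13) dominates. Lemma 4 now supplies $S_i$.

*Step 3: The total defect.* The rotations affect only sweeps within $5w$ of $M'$. Taking a maximal $w$-separated subset of $M'$ shows that there are $O(|M^\sigma\cap(7L,10L]|)$ such sweeps. By (4), each contributes $O(1/L)$.

In every sweep,

$$\sum_i\psi_{m,i}^2+\sum_i(v_i-v_{i-1})^2=O(w^{-3}),$$

so the changes of $\tau$ and $\theta$ contribute $O(B^2w^{-3})$. Including the jump at its end, epoch $\nu$ has total defect

$$O\Big(\frac{|M^\sigma\cap(7L,10L]|}{L}+L^{1+8\varepsilon-3\sigma}+L^{-\varepsilon}\Big).$$

This is summable over the epochs. For large $\nu_0$, Lemma 7 proves (I).

(II) *Step 1: The set $M$.* For large $\nu$, put $L=2^\nu$ and $N=\lfloor L^{1/3}/\nu\rfloor$. Let $\lambda_2$ be the uniform probability on $\{0,\dots,N-1\}$. There is a probability $\lambda_1$, supported on at most $\nu^2$ of these points, such that

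$$\delta_\nu:=\sup_\theta|\widehat\lambda_1(\theta)-\widehat\lambda_2(\theta)|\longrightarrow0.\tag{14}$$

Indeed, take the empirical measure of $\nu^2$ independent uniform samples. By Hoeffding's inequality, the probability that the difference exceeds $\nu^{-1/4}$ somewhere on a uniform grid of $N^2$ angles is at most $4N^2\exp(-\nu^{3/2}/4)<1$. Between grid points the difference changes by $O(1/N)$.

Cut $[L,2L)$ into blocks $[t,t+N)$, ignoring the remainder. Let $M$ be the union of the sets $t+\operatorname{supp}\lambda_1$ over all blocks and all large $\nu$. Then $|M\cap[L,2L)|=O(\nu^3L^{2/3})$, which gives the stated summability.

*Step 2: Almost monotone inner products.* Consider any run with constant $\alpha_n$. Since $I-T_i$ is $\frac12$-cocoercive, $I+\gamma A^*(T_i-I)A$ is nonexpansive. So every sweep applies the same nonexpansive mapping at position $i$. For $m\le m'$, the distance $\|x_{m,i}-x_{m',i}\|$ is therefore nonincreasing in $i\le m$. By (5),

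$$\|y_{m+1}-y_{m'+1}\|\le\|x_{m,m}-x_{m',m}\|+\sqrt{(m'-m)\mathcal E_{m'}}.\tag{15}$$

Let $\varepsilon_\nu=\sum_{m\ge L}\mathcal E_m$, which tends to zero. By averaging, some union $W$ of $\nu+1$ consecutive blocks satisfies

$$\sum_{m\in W}\mathcal E_m\le\frac{2|W|\varepsilon_\nu}L.\tag{16}$$

Consequently,

$$\eta:=\sum_{m\in W}\sqrt{N\mathcal E_m}\le\sqrt{2N|W|^2\varepsilon_\nu/L}\longrightarrow0.$$

The Gaussian kernel is positive definite on a Hilbert space [16]. Hence there is a Hilbert-space-valued mapping $\Phi$ on $H_1$ with $\langle\Phi(x),\Phi(x')\rangle=\exp(-\|x-x'\|^2)$. For any integer $t$ with $[t,t+N)\subset W$, and for $0\le i\le t$, put

$$P_j(t,i)=\sum_{h=0}^{N-1}\lambda_j(h)\Phi(x_{t+h,i}),\qquad j=1,2.$$

The function $\exp(-r^2)$ is decreasing and $1$-Lipschitz for $r\ge0$. Applying (15) to each pair of offsets gives the following property.

$(\ast)$ Each of $\|P_1\|^2$, $\|P_2\|^2$ and $\langle P_1,P_2\rangle$ lies in $[0,1]$, and drops by at most $\eta$ from $(t,i)$ to any lexicographically later pair.

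*Step 3: Comparison of the averages.* Put $g(t)=\langle P_1(t,0),P_2(t,0)\rangle$. For the first $\nu$ blocks $[t,t+N)$ of $W$, consider

$$\big(g(t+N)-g(t)+\eta\big)+\frac1N\sum_{m=t}^{t+N-1}m\mathcal E_m.\tag{17}$$

Both summands are nonnegative. By telescoping and (16), the average of (17) tends to zero. Fix a block on which (17) is $o(1)$.

Apply Plancherel's theorem to the vectors $\Phi(y_m)$ with $t<m<t+2N$, extended by zero. By (14),

$$\sum_{t'=t+1}^{t+N}\|P_1(t',0)-P_2(t',0)\|^2\le2N\delta_\nu^2.$$

Choose $t'$ whose summand is at most $2\delta_\nu^2$. For every $i\le t$, property $(\ast)$ yields

$$\begin{aligned}\|P_1(t,i)-P_2(t,i)\|^2&\le2\delta_\nu^2+2\big(g(t')-g(t)\big)+4\eta\\&\le2\delta_\nu^2+2\big(g(t+N)-g(t)\big)+6\eta=o(1).\end{aligned}\tag{18}$$

*Step 4: Conclusion.* Given a neighborhood (7), define

$$F(x)=\exp(-\|x-x^*\|^2)\sum_{j=1}^r\big(\cosh(2\langle x-x^*,e_j\rangle)-1\big)\ge0.$$

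This is a linear combination of Gaussians centered at $x^*$ and $x^*\pm e_j$. Hence $F(x)=\langle\Phi(x),v\rangle$ for a fixed vector $v$, and $F$ is Lipschitz. Since $\{x_n\}$ is bounded, $F$ has a positive lower bound on the iterates outside (7). Also $F(y_m)\to0$ by Theorem 5.

Take $i=\lfloor t/2\rfloor$. By (5) and (17), $\langle P_2(t,i),v\rangle\to0$. By (18), $\langle P_1(t,i),v\rangle\to0$ as well. Thus some $m\in M\cap[t,t+N)$ has $F(x_{m,i})=o(1)$. The midpoint of this sweep is at most $N$ steps from $x_{m,i}$, hence within distance $\eta$ of it. For every large $\nu$, that midpoint therefore lies in (7). So $E(M)$ is not a divergence set. □

*Remark 12.* The indices discarded in Theorem 5 have a finite harmonic sum, hence density zero. The arithmetic means of $\{x_n\}$ therefore converge weakly to $x^*$ in both settings. If $H_1$ is finite dimensional, Theorem 5 and Lemma 2 give convergence of the whole sequence. Theorem 11 does not decide the endpoint $s=2/3$, and it does not characterize all divergence sets for a constant parameter.
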